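# Accumulated Pulling Must Overshoot: The Stability Threshold 2 − 1/N for Top-K Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with Top-$K$ error correction, each of $N$ clients transmits $K$ of $d$ entries and accumulates the rest. The FLARE algorithm of Greidi and Cohen counters the resulting staleness by pulling client $i$ toward $w+A^i$, the global model plus its own accumulator. Its analysis covers one client.

We determine how much stability such pulling can provide for $N\ge2$. Clients evaluate exact gradients at $w+\alpha A^i$ with a constant step size, and the pull itself is kept out of the accumulator. For $L$-smooth convex losses with a common minimizer, there is a sharp threshold at $\alpha=2-1/N$. At or above it, every step size up to $2/(\alpha L)$ keeps the model bounded, at every sparsity level. For each smaller $\alpha>0$, and $K$ a multiple of a constant depending on $N$ and $\alpha$, the largest safe step size is only of order $K/(dL)$. The lower bound constructs strongly convex losses on which training diverges exponentially from empty accumulators. We also find the exact threshold for approximate Top-$K$ selection.

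## I. Introduction

Federated learning (FL) trains a shared model on data held by many clients, and its cost is often dominated by the uplink to the parameter server (PS). Top-$K$ sparsification reduces this cost by transmitting a fraction $\delta=K/d$ of each update. Error correction (EC) stores the remaining entries and transmits them later [2], [3].

These delayed entries make the global model stale. Without a bounded-gradient assumption, the standard guarantees for EC on $L$-smooth losses require a step size of order $\delta/L$ [4], [5]. Tight analyses over general contractive compressors appear in [6]. At the ratio $\delta=10^{-5}$ used in [1], a restriction of this order is severe.

A natural remedy is to let each client anticipate its own unsent update. FLARE [1] does this through a regularizer that pulls local training toward $w+A^i$. Step-ahead error feedback [7] evaluates the gradient at that point, and is analyzed for bounded gradients. Detached error feedback [8] evaluates it at $w+\alpha A^i$, and is analyzed for additive compressors, which exclude Top-$K$. SA-PEF [9] combines a partial step ahead with partial carry-over of the residual. All these methods use a coefficient $\alpha\in[0,1]$.

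For one client, $\alpha=1$ is ideal, because $w+A$ then follows uncompressed gradient descent. With several clients, each knows only its own accumulator and selects its own coordinates. We ask whether pulling can still make the step size independent of sparsity. We show that it can, but only with a coefficient outside the range used in these works.

### A. Main Results

Consider $N\ge2$ clients with exact gradients, a constant step size, and accumulators that record only the gradient steps.

First, for smooth convex losses with a common minimizer, $\alpha\ge2-1/N$ keeps the model bounded for all step sizes up to $2/(\alpha L)$. This holds for every $\delta$ and any number of local steps (Theorem 1).

Second, the constant $2-1/N$ cannot be lowered. For every $0<\alpha<2-1/N$ and suitable $K$, a step size of order $\delta/L$ already causes exponential divergence on fixed, strongly convex losses with a common minimizer (Theorem 2). Below the threshold, pulling therefore improves the standard EC step size by at most a constant factor. The closest counterexample known to us, in [5], concerns Top-$K$ without error correction.

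Third, the threshold changes the number of rounds. For strongly convex losses with a common minimizer and large condition number $\kappa$, it is $O((\kappa+1/\delta)\log(1/\varepsilon))$ strictly above the threshold. Below the threshold, for the same suitable $K$ and small $\delta$, it is $\Omega((\kappa/\delta)\log(1/\varepsilon))$ in the worst case (Theorem 3 and Corollary 1).

Finally, if the selected entries are only within a factor $\nu$ of Top-$K$ in norm, the exact threshold is $(1+2\nu(N-1))/N$.

## II. System Model and Problem Statement

Client $i\in\{1,\dots,N\}$, with $N\ge2$, holds a differentiable loss $F^i:\mathbb R^d\to\mathbb R$ and an accumulator $A^i_t$. The PS holds the model $w_t$ and seeks to minimize $F=\frac1N\sum_iF^i$. All clients participate in every round.

To transmit a vector $B$, a client chooses $K$ coordinates and sends the restriction $S$ of $B$ to them. For $\nu\ge1$, the selection is **$\nu$-greedy** if
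$$\|B_J\|\le\nu\|S\|\quad\text{for every set }J\text{ of }K\text{ coordinates}.\tag{1}$$
Top-$K$ is the case $\nu=1$. Squaring (1) and averaging over $J$ gives
$$\|S\|^2\ge\delta\nu^{-2}\|B\|^2.\tag{2}$$

Our aim is to determine when pulling allows a step size that does not vanish with $\delta$.

**Notations:** Superscripts index clients and subscripts index rounds. A bar, or $\operatorname{avg}$, denotes the average over clients. Unmarked norms are Euclidean. We write
$$\alpha_*=\frac{1+2\nu(N-1)}{N},$$
so $\alpha_*=2-1/N$ for Top-$K$. Positive constants $c,C$ depend only on $N,\nu,\alpha$ and may change between occurrences.

## III. Error Correction with Accumulated Pulling

### A. Algorithm Description

Starting from $w_0$ and $A^i_0=0$, each round has two stages.

- **Stage 1 (local update).** Client $i$ computes
$$y^i_t=w_t+\alpha A^i_t,\qquad B^i_t=\beta A^i_t-\gamma\nabla F^i(y^i_t).\tag{3}$$
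- **Stage 2 (communication).** It sends a $\nu$-greedy selection $S^i_t$ of $B^i_t$, and
$$A^i_{t+1}=B^i_t-S^i_t,\qquad w_{t+1}=w_t+\bar S_t.\tag{4}$$

Here $\gamma>0$ is the step size, $\alpha\ge0$ is the pulling coefficient, and $\beta$ is the retention factor. Ordinary EC has $(\alpha,\beta)=(0,1)$. For $\beta=1$, this is the recursion of [8] with the restriction $\alpha\le1$ removed.

### B. Relation to FLARE

The unmasked $L_2$ version of FLARE trains on $F^i(x)+\frac\tau2\|x-w_t-A^i_t\|^2$ and adds $x-w_t$ to the accumulator. One gradient step from $w_t$ gives (3) with $(\alpha,\beta)=(0,1+\gamma\tau)$. Exact minimization gives $(\alpha,\beta)=(1,2)$ and $\gamma=1/\tau$, with $F^i$ replaced by its Moreau envelope.

In both cases $\beta>1$, because the pull is recorded as a new update. No pulling coefficient makes this stable at all sparsity levels.

**Proposition 1.** *Fix $\alpha,\beta,\gamma,L$ such that either $\beta>1$, or $\beta=1$ and $\alpha\gamma L>2$. There are $\mu\in(0,L]$ and $\delta_0>0$ with the following property. If $\delta<\delta_0$, all clients have loss $\frac\mu2\|w\|^2$ and use Top-$K$ with the same tie-breaking, and $w_0$ has no zero entry, then $(w_t)$ is unbounded.*

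The proof is in Appendix D. **From now on, $\beta=1$.**

The proofs in [1] reverse the sign of the accumulator and thereby analyze $\beta=1-\gamma\tau$, for one client with bounded gradients. We do not treat $\beta<1$. We also make no claim about the $L_1$ penalty and decaying $\tau$ used in the experiments of [1].

### C. Further Insights on the Threshold

For a reference point $w^*$ and $a>1$, define
$$\begin{aligned}\Phi_a(w,A)&=\|w+\bar A-w^*\|^2-\|\bar A\|^2+a\operatorname{avg}\|A^i\|^2\\&=\Big(1-\frac1a\Big)\|w-w^*\|^2+\frac1a\operatorname{avg}\|w+aA^i-w^*\|^2.\end{aligned}\tag{5}$$
The point $w+\bar A$ is the virtual iterate of [2], [3], and communication leaves it unchanged. By the second expression, $\Phi_\alpha$ decreases whenever local training brings $y^i$ closer to $w^*$.

Suppose all clients hold nearly the same value $\theta$ in one coordinate, and only one of them transmits it. Then $\alpha\operatorname{avg}\|A^i\|^2$ falls by about $\alpha\theta^2/N$, while $\|\bar A\|^2$ falls by about $(2-1/N)\theta^2/N$. For $\alpha<2-1/N$, communication has increased the potential. The difficulty in the lower bound is to make fixed convex losses repeat this event forever, with gains that exceed what their gradient steps remove.

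## IV. Convergence Analysis

**Assumption 1.** Each $F^i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The losses have a common minimizer $w^*$.

Under these assumptions there is neither gradient noise nor disagreement about the solution. Uncompressed gradient descent stays bounded for $\gamma\le2/L$, whereas the EC guarantees of [4], [5] require $\gamma=O(\delta/L)$. The first theorem connects the two regimes.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Gamma=\max\{\alpha_*-\alpha,0\}$. If*
$$\gamma L\le\frac{2}{\alpha+4\nu^2\Gamma/\delta},\tag{6}$$
*then $\|w_t-w^*\|^2\le3\|w_0-w^*\|^2$ for all $t$.*

*If $\alpha\ge\alpha_*$, the bound also holds when Stage 1 starts from $B=A^i_t$ and performs any number of steps $B\leftarrow B-\gamma\nabla f(w_t+\alpha B)$. Each step may use a different convex $L$-smooth $f$ minimized at $w^*$.*

The proof is in Appendix A. Sparsity disappears from (6) when $\alpha\ge\alpha_*$. Our main theorem shows that both this threshold and the order $\delta$ below it are sharp.

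**Theorem 2.** *Let $0<\alpha<\alpha_*$. There are an integer $K_0$ and a constant $C$, depending only on $N,\nu,\alpha$, such that the following holds whenever $K$ is a multiple of $K_0$ and*
$$C\delta\le\gamma L\le2.$$
*There exist $L$-smooth, $(L/C)$-strongly convex losses, all minimized at $0$, and a run of (3)–(4) with $A^i_0=0$ for which*
$$\liminf_{t\to\infty}\frac1t\log\|w_t\|\ge\frac{\gamma L}{C}.$$
*For $\nu=1$, every Top-$K$ selection in this run is unique.*

The proof is in Appendix B.

By (2), a $\nu$-greedy selection satisfies the contraction inequality assumed in [1], with parameter $\delta/\nu^2$. Since $\alpha_*\to\infty$ as $\nu\to\infty$, contraction alone cannot give a sparsity-independent step size for any fixed $\alpha>0$. Theorem 1 depends on the greedy selection rule.

Next, for strongly convex losses, we obtain a rate and remove Assumption 2.

**Theorem 3.** *Let each $F^i$ be $L$-smooth and $\mu$-strongly convex. Let $w^*$ minimize $F$, and put $\zeta^2=\operatorname{avg}\|\nabla F^i(w^*)\|^2$. If $\alpha>\alpha_*$ and $\gamma\le1/(\alpha L)$, then, with $\rho=\min\{\gamma\mu,\delta\}$,*
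$$\|w_t-w^*\|^2\le3(1-c\rho)^t\|w_0-w^*\|^2+\frac{C\gamma^2\zeta^2}{\delta\rho}.$$

The proof is in Appendix C.

To compare the two sides of the threshold, call $\gamma$ *safe* if $(w_t)$ is bounded in every run satisfying Assumptions 1 and 2. Let $\gamma_{\max}$ be the supremum of those $\gamma$ for which all steps in $(0,\gamma]$ are safe.

**Corollary 1.** *Use Top-$K$, fix $N\ge2$ and $\alpha>0$, and let $\delta\to0$. If $\alpha<2-1/N$, restrict $K$ to multiples of $K_0$. Then*
$$L\gamma_{\max}=\begin{cases}\Theta(\delta),&\alpha<2-1/N,\\ 2/\alpha+o(1),&\alpha\ge2-1/N.\end{cases}$$
*Consider also $L$-smooth, $\mu$-strongly convex losses with a common minimizer and $\kappa=L/\mu\ge C$. With the best constant step size for this class, the worst-case number of rounds after which $\|w_t-w^*\|$ stays below $\varepsilon\|w_0-w^*\|$, for $\varepsilon\le1/2$, is*
$$\Omega\Big(\frac\kappa\delta\log\frac1\varepsilon\Big)\ \text{ if }\alpha<2-\frac1N,\qquad O\Big(\Big(\kappa+\frac1\delta\Big)\log\frac1\varepsilon\Big)\ \text{ if }\alpha>2-\frac1N.$$

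*Proof.* The first claim combines Theorems 1 and 2 with Proposition 1. The upper bound on rounds is Theorem 3 with $\zeta=0$ and $\gamma=1/(\alpha L)$.

For the lower bound, note that if all losses equal $\frac s2\|w\|^2$ and $w_0$ is $K$-sparse, then $w_t=(1-\gamma s)^tw_0$. Taking $s=L$ excludes $\gamma L>2$, and Theorem 2 then forces $\gamma L<C\delta$. Taking $s=\mu$ gives the claim. ∎

## V. Conclusion

For $N\ge2$ clients with smooth convex losses and a common minimizer, evaluating gradients at $w+\alpha A^i$ with $\alpha>0$ frees the Top-$K$ step size from sparsity exactly when $\alpha\ge2-1/N$. The target $w+A^i$ suggested by the single-client picture falls short for every such $N$, while $w+2A^i$ always suffices. In both cases the pull must not be recorded as a new update. These are worst-case results. Nonconvex losses, client unavailability and the empirical value of overshooting remain to be studied.

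## Appendix

### A. Proof of Theorem 1

We drop the round index, write $g^i=\nabla F^i(y^i)$, and mark the next state by $+$.

We first bound the effect of communication. Let $I_i$ be the coordinates sent by client $i$, and let $s_i=\|S^i\|$. Then
$$\langle B^i,B^l\rangle-\langle A^{i}_+,A^{l}_+\rangle=\sum_{j\in I_i\cup I_l}B^i_jB^l_j.$$
For $i=l$ this equals $s_i^2$. For $i\ne l$, Cauchy–Schwarz on $I_i$ and on $I_l$, together with (1), bounds it by $2\nu s_is_l\le\nu(s_i^2+s_l^2)$. Summing over ordered pairs gives
$$\|\bar B\|^2-\|\bar A_+\|^2\le\alpha_*\operatorname{avg}s_i^2.$$
Since $w_++\bar A_+=w+\bar B$ and $\|B^i\|^2=\|A^i_+\|^2+s_i^2$, we obtain
$$\Phi_a(w_+,A_+)\le\Phi_a(w,B)-(a-\alpha_*)\operatorname{avg}\|S^i\|^2.\tag{7}$$
For the local update, the second expression in (5) gives
$$\Phi_a(w,B)-\Phi_a(w,A)=\operatorname{avg}\big[-2\gamma\langle g^i,w+aA^i-w^*\rangle+a\gamma^2\|g^i\|^2\big].\tag{8}$$

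Take $a=\alpha+2\Gamma$. Then $a-\alpha_*\ge\Gamma$ and $w+aA^i=y^i+2\Gamma(B^i+\gamma g^i)$. By (2), (7) and (8), the change of $\Phi_a$ in one round is at most the average of
$$-2\gamma\langle g^i,y^i-w^*\rangle+\alpha\gamma^2\|g^i\|^2-4\Gamma\gamma\langle g^i,B^i\rangle-\Gamma\delta\nu^{-2}\|B^i\|^2.$$
Cocoercivity gives $\langle g^i,y^i-w^*\rangle\ge\|g^i\|^2/L$. The last two terms total at most $4\Gamma\nu^2\gamma^2\|g^i\|^2/\delta$. Hence (6) makes $\Phi_a$ nonincreasing. Its initial value is $\|w_0-w^*\|^2$, and $\Phi_a\ge\frac13\|w-w^*\|^2$ because $a\ge\alpha_*\ge3/2$.

If $\Gamma=0$, (8) is nonpositive for each local step separately, and (7) holds for arbitrary $B$. This proves the second assertion. ∎

### B. Proof of Theorem 2

We prescribe a trajectory and then fit convex losses to it. This approach, including the use of a squared distance function, follows the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [10].

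A *schedule* is a sequence $(w_t,A^i_t,B^i_t,S^i_t)$ that satisfies (4) and the following property.

**(P)** Each client sends $K_0$ entries of equal positive modulus. Every unsent entry has modulus strictly less than $\nu$ times this value.

Property (P) implies (1), and it makes the selection unique when $\nu=1$. With $\gamma=1$, a schedule is a run exactly when $\nabla F^i(w_t+\alpha A^i_t)=A^i_t-B^i_t$ for all $i,t$.

For every integer $m\ge\max\{2,\alpha\}$, we construct such a run with $A^i_0=0$ in dimension at most $Cm$. Its losses are $(2/m)$-smooth, $(c/m)$-strongly convex and minimized at $0$, and $\|w_t\|$ eventually exceeds a positive multiple of $(1+c/m)^t$.

This suffices. Choose $m\ge2/(\gamma L)$ of order $1/(\gamma L)$ and divide the losses by $\gamma$. Take the direct sum of $K/K_0$ copies, which fits in dimension $d$ when $C\delta\le\gamma L$. Give any remaining coordinates the loss $Lx^2/2$ and initial value $0$.

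#### Step 1: A periodic schedule

We suppress the client index and put
$$g_t=A_t-B_t,\qquad y_t=w_t+\alpha A_t,\qquad z_t=y_t-mg_t.$$
Coordinates come in blocks indexed by $\mathbb Z_P$. At time $t\in\mathbb Z$, the values at coordinate $j$ of a block depend only on its *phase* $r=(t-j)\bmod P$. Thus advancing time shifts each block cyclically, and
$$D=\langle g_t,z_t\rangle,\qquad\Delta(s)=\langle g_t,z_{t+s}-z_t\rangle\quad(|s|\le P/2)$$
do not depend on $t$. We need $D>0$ for growth and $\Delta\le0$ for convexity. Both quantities are additive over blocks, and we use two kinds of component.

*Pumps.* Fix $\xi\in(0,\nu)$ such that
$$2\Gamma_0:=\frac{1+2\xi(N-1)}N-\alpha>0.$$
A pump of integer scale $M\in[m,P/6]$ has $N$ blocks, one owned by each client. Let $U,V$ be the piecewise linear functions that vanish beyond $3M$ and have these values:

| $r$ | $0$ | $M$ | $2M$ | $3M$ |
|---|---|---|---|---|
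| $U(r)$ | $0$ | $1$ | $0$ | $0$ |
| $V(r)$ | $0$ | $\xi$ | $-\xi$ | $0$ |

Let $J(r)=\mathbf 1\{M\le r<2M\}$. In each block, set $w=J(r)/N$. The owner has
$$A=U(r)-J(r),\qquad B=U(r+1)-J(r),\qquad S=J(r+1)-J(r).$$
The other clients have $A=V(r)$, $B=V(r+1)$ and $S=0$. Equation (4) holds. The owner sends the entries $+1$ and $-1$ at phases $M-1$ and $2M-1$, and all unsent entries have modulus below $\nu$.

For any one client, summing over the $N$ blocks and telescoping gives
$$\langle g,w\rangle=\frac{1+2\xi(N-1)}N.$$
Also $\|A_t\|^2=\|A_{t+1}\|^2=\|B_t\|^2-2$, so
$$\langle g,A\rangle=\tfrac12\big(\|A\|^2-\|B\|^2+\|g\|^2\big)\ge-1.$$
Since $\|g\|^2\le C/M$, there is an integer constant $C_1\ge1$ such that the pump contributes at least $\Gamma_0$ to $D$ whenever $M\ge C_1m$.

The profiles satisfy $\|g_t\|_\infty\le C/M$ and $\|g_{t+1}-g_t\|_1\le C/M$. The profiles of $w$ and $A$ have bounded total variation, so $\|z_{t+1}-z_t\|_1\le C$. The contribution to $\Delta(s)$ is therefore at most $C|s|/M$. For $|s|\ge3M$ it is negative, because $g_t$ and $z_{t+s}$ have disjoint supports.

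Take $n$ pumps with scales $M_\ell=2^\ell C_1m$, for $1\le\ell\le n$, and set $P=6M_n$. Together they contribute at least $n\Gamma_0$ to $D$. Their contribution to $\Delta(s)$ is at most
$$C|s|\sum_{\ell:\,3M_\ell>|s|}\frac1{M_\ell}\le C_2\min\{1,|s|/m\}.\tag{9}$$
The constant $C_2$ does not depend on $n$. The gains of the pumps add up, while their violations of convexity stay bounded.

*Clocks.* Put $q=1-\alpha/(2m)$ and $Q=(1-q^P)^{-1}$. A clock has $N$ blocks, with $w=0$. In block $i$, client $i$ has
$$A=Q(1-q^r),\qquad B=Q(1-q^{r+1}),$$
and sends the entry $B=1$ at phase $P-1$. Client $i+1\pmod N$ has the negatives of these values, and the other clients have zeros. The messages cancel, so (4) holds. Each client sends two entries of modulus $1$, and its other entries are smaller.

For the positive profile, $g=-\alpha Qq^r/(2m)$ and $z=\alpha Q(1-q^r/2)$. We have $e^{-\alpha}\le q^m\le e^{-\alpha/2}$, and hence $1\le Q\le C$. A clock thus contributes at least $-C$ to $D$. Its contribution to $\Delta(s)$ is
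$$-\frac{\alpha^2Q^2}{4m}\sum_{r=0}^{P-1}\big(q^{(r+s)\bmod P}-q^r\big)^2.$$
The terms that wrap around the cycle show that the sum is at least $(1-q^{P/2})^2\sum_{0\le r<|s|}q^{2r}$. So the contribution is at most $-c\min\{1,|s|/m\}$. These constants do not depend on $n$ either.

Choose the number $k$ of clocks large enough to outweigh (9) with a strict margin. Then choose $n$ so that $n\Gamma_0-Ck\ge2$. Both choices depend only on $N,\nu,\alpha$. We obtain a schedule with $K_0=2(n+k)$, in dimension at most $Cm$ and with $P\le Cm$, for which
$$D\ge2,\qquad\Delta(s)\le-c|s|/m\quad(|s|\le P/2).\tag{10}$$
Moreover, each sequence $x\in\{w,A,B,y,z,mg\}$ satisfies
$$\|x_t\|_\infty+\|x_{t+1}-x_t\|_1\le C.\tag{11}$$

#### Step 2: A growing run of convex losses

For $0<\eta\le1/2$, put $\mu=\eta/m$ and $\lambda=1+\mu$. Define the weighted average $\omega_t=\mu\sum_{s\ge1}\lambda^{-s}w_{t-s}$. The entries of $w$ lie in $[0,1]$, so
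$$\lambda\omega_{t+1}=\omega_t+\mu w_t,\qquad\|\omega_t\|_\infty\le1,\qquad\|\omega_{t+1}-\omega_t\|_\infty\le\mu.\tag{12}$$
The identity in (12) shows that
$$w'_t=\lambda^t(w_t-\omega_t),\quad A'_t=\lambda^tA_t,\quad B'_t=\lambda^{t+1}B_t,\quad S'_t=\lambda^{t+1}S_t$$
is again a schedule. It requires the gradient $\lambda^t(g_t-\mu B_t)$ at the point $\lambda^t\hat y_t$, where $\hat y_t=y_t-\omega_t$. Define
$$\hat g_t=g_t-\mu(B_t+\hat y_t),\qquad\hat z_t=\hat y_t-m\hat g_t=z_t-\omega_t+\eta(B_t+\hat y_t).$$

By (11) and (12), $\|\hat g_t-g_t\|_\infty\le C\eta/m$, and the one-round increments of $\hat z-z$ have $\ell_1$ norm at most $C\eta$. Here $C$ is independent of $\eta$. Therefore
$$\big|\langle\hat g_t,\hat z_{t+s}-\hat z_t\rangle-\Delta(s)\big|\le C\eta|s|/m.$$

Similarly, $\hat D:=\langle\hat g_t,\hat z_t\rangle=D-\langle g_t,\omega_t\rangle+O(\eta)$. On clocks, $\omega_t=0$. On each pump block, the entries of $g_t$ sum to zero, and those of $\omega_t$ differ by at most $P\mu\le C\eta$. Since $\|g_t\|_1\le C$, we get $|\langle g_t,\omega_t\rangle|\le C\eta$.

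Fix $\eta$ to be a sufficiently small constant. Then (10) and periodicity give
$$\langle\hat g_t,\hat z_s-\hat z_t\rangle\le0\quad\text{for all }s,t,\qquad1\le\hat D\le C.$$
By cyclic symmetry, $\hat D$ is the same for every client.

Now append $d_2$ coordinates that are never sent. On them set $w=0$ and $A=B=b$, with $0<b\le1/2$, and apply the same rescaling. Property (P) is preserved. These coordinates add
$$-\frac{\eta d_2b^2}{m}(1+\alpha)(\alpha+\eta+\eta\alpha)$$
to every inner product $\langle\hat g_t,\hat z_s\rangle$. Choose $d_2\le Cm$ and $b$ so that this equals $-\hat D$. For the extended vectors,
$$\langle\hat g_t,\hat z_s\rangle\le0,\qquad\langle\hat g_t,\hat z_t\rangle=0\qquad\text{for all }s,t.\tag{13}$$

Let $Z$ be the closed convex cone generated by $\hat z_0,\dots,\hat z_{P-1}$. By (13), the projection of $\hat y_t=\hat z_t+m\hat g_t$ onto $Z$ is $\hat z_t$. Give the client the loss
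$$f(y)=\frac1{2m}\operatorname{dist}(y,Z)^2+\frac\mu2\|y\|^2.$$
It is $\mu$-strongly convex, $((1+\eta)/m)$-smooth and minimized at $0$. Its gradient is positively homogeneous, so
$$\nabla f(\lambda^t\hat y_t)=\lambda^t(\hat g_t+\mu\hat y_t)=A'_t-B'_t.$$
The primed schedule is therefore a run. Shift symmetry gives $\|w'_t\|=\lambda^t\|w'_0\|$. This is nonzero because $w'_1-w'_0=\lambda\bar S_0\ne0$.

#### Step 3: Starting from empty accumulators

We prepend rounds $0,\dots,m-1$, so that the run of Step 2 begins at round $m$. The tool is the dimension-free Whitney extension theorem of Wells [11] and Le Gruyer [12], in the following form.

> Let $X\subset\mathbb R^d$, $h:X\to\mathbb R$ and $e:X\to\mathbb R^d$. Suppose that for all $x,y\in X$,
> $$\|e(x)-e(y)\|\le\Lambda\|x-y\|,\qquad|h(x)-h(y)-\langle e(y),x-y\rangle|\le\Lambda\|x-y\|^2.\tag{14}$$
> Then $h$ extends to a differentiable function on $\mathbb R^d$ whose gradient is $5\Lambda$-Lipschitz and equals $e$ on $X$.

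We use three sets of coordinates.

*Old coordinates.* Nothing is sent here before round $m$, and $w_t=w'_0$ for $t\le m$. Let $Y$ be the vector polynomial of degree at most two with
$$Y(0)=0,\qquad Y(1)=A'_0,\qquad Y(1+1/m)=B'_0.$$
Its coefficients are bounded entrywise, because $\|A'_0\|_\infty+m\|B'_0-A'_0\|_\infty\le C$. For $t\le m$, set $A_t=Y(t/m)$ and $B_t=Y((t+1)/m)$. Then $\|B_t\|_\infty\le C(t+1)/m$.

*Timer coordinates.* Add $Hm$ coordinates that are never sent, where the integer $H$ is chosen last. On them, for all $t\ge0$, set
$$w_t=\alpha/2,\qquad A_t=-(1-q^t)/2,\qquad B_t=A_{t+1}.$$
Thus $y_t=\alpha q^t/2$ and $|B_t|\le\min\{1/2,\,C(t+1)/m\}$.

*Decoy coordinates.* Add groups $j=0,\dots,m-1$ of $K_0$ coordinates each, with $w=0$. Group $j$ is sent in round $j$. Fix smooth functions $\sigma,\chi:[0,\infty)\to[0,1]$ as follows:

- $\sigma$ is nondecreasing, $\sigma(0)=0$, $\sigma(x)\ge x$ on $[0,1]$, and $\sigma=1$ on $[1/2,\infty)$.
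- $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$.

For a constant $\theta$, choose $\theta(1+1/m)>\theta_0>\dots>\theta_{m-1}>\theta$. With $x_j=(j+1)/m$, put
$$W_j(x)=\theta_j\big[\chi(x)\sigma(x)+(1-\chi(x))\sigma(x_j)\big].$$
On group $j$, the first $N-1$ clients have
$$A_t=q^t\big[W_j(\tfrac tm)-\mathbf 1_{t>j}W_j(x_j)\big],\qquad B_t=q^{t+1}\big[W_j(\tfrac{t+1}m)-\mathbf 1_{t>j}W_j(x_j)\big].$$
The last client has $1-N$ times these values, so the messages cancel and (4) holds. We have $A_0=0$, and $A_t=B_t=0$ for $t\ge m$.

To check (P) at a round $t<m$, divide the displayed $B_t$ by $q^{t+1}$. A group $j\ge t$ has value $\theta_j\sigma(x_t)$. A group $j<t$ has value
$$0\le\theta_j\chi(x_t)\big(\sigma(x_t)-\sigma(x_j)\big)\le\theta\big(1+\tfrac1m\big)\big(\sigma(x_t)-\tfrac1m\big)\le\theta\sigma(x_t).$$
Hence group $t$ is strictly the largest decoy group, and its entries have modulus at least $c\theta(t+1)/m$. For a large constant $\theta$, independent of $H$, they also exceed all old and timer entries. From round $m$ onward the sent entries have modulus at least $1$, so (P) continues to hold.

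*Correcting the losses.* Let $f_0(y)=f(y_{\rm old})+\|y_{\rm new}\|^2/(4m)$, where $y_{\rm new}$ consists of the timer and decoy coordinates. The missing gradient is
$$e_t=A_t-B_t-\nabla f_0(y_t).$$
It vanishes for $t\ge m$, and it always vanishes on the timer. For $t<m$ we have the following bounds, with constants independent of $H$.

- On the old coordinates, $\|y_{t+1}-y_t\|\le Cm^{-1/2}$. The formula for $Y$ and the smoothness of $f$ then give $\|e_{t+1}-e_t\|\le Cm^{-3/2}$.
- On decoy group $j$, $e_t$ equals $-q^{t+1}[W_j(\frac{t+1}m)-W_j(\frac tm)]$, up to the factor $1-N$. So on the decoys, $\|e_{t+1}-e_t\|_\infty\le Cm^{-2}$ and $\|y_{t+1}-y_t\|_1\le C$.

Consequently, for $0\le s,t\le m$ and $0\le r<m$,
$$\|e_s-e_t\|\le\frac{C|s-t|}{m^{3/2}},\qquad|\langle e_s-e_t,y_{r+1}-y_r\rangle|\le\frac{C|s-t|}{m^2}.\tag{15}$$
For $t\le m$, set $h_t=-\sum_{r=t}^{m-1}\langle e_r,y_{r+1}-y_r\rangle$. Summing the second bound in (15) gives
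$$|h_s-h_t-\langle e_t,y_s-y_t\rangle|\le C|s-t|^2/m^2.$$
The timer ensures that $\|y_s-y_t\|^2\ge cH|s-t|^2/m$. Thus the values $h_t$ and gradients $e_t$ satisfy (14) on $\{y_0,\dots,y_m\}$ with $\Lambda=C/(m\sqrt H)$.

Assign value $0$ and gradient $0$ to every $x\in\{0\}\cup\{y_t:t>m\}$. The timer entries of such an $x$ are smaller than those of $y_m$, so $\|x-y_t\|^2\ge cH(m-t)^2/m$ for $t\le m$. Since $e_m=0$, (15) gives
$$\|e_t\|\le C(m-t)m^{-3/2},\qquad|h_t|\le C(m-t)^2m^{-2}.$$
Hence (14) holds on the enlarged set, still with $\Lambda=C/(m\sqrt H)$.

Choose the constant $H$ so that $5\Lambda\le\eta/(2m)$, and let $h$ be the extension. The loss $F^i=f_0+h$ is $(\eta/(2m))$-strongly convex and $(2/m)$-smooth, with $\nabla F^i(0)=0$. It has the required gradient at every $y_t$. All accumulators start at zero, the dimension is at most $Cm$, and $\|w_{m+t}\|\ge\lambda^t\|w'_0\|>0$. ∎

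### C. Proof of Theorem 3

Write $g^i_*=\nabla F^i(w^*)$, $\tilde g^i=g^i-g^i_*$ and $\epsilon=(\alpha-\alpha_*)/\nu^2$. Since $\operatorname{avg}g^i_*=0$,
$$\operatorname{avg}\langle g^i_*,y^i-w^*\rangle=\alpha\operatorname{avg}\langle g^i_*,B^i+\gamma g^i\rangle.$$
Apply (2), (7) and (8) with $a=\alpha$, and use $\|g^i\|^2-2\langle g^i_*,g^i\rangle\le\|\tilde g^i\|^2$. The change of $\Phi=\Phi_\alpha$ is at most
$$\operatorname{avg}\big[-2\gamma\langle\tilde g^i,y^i-w^*\rangle+\alpha\gamma^2\|\tilde g^i\|^2-2\alpha\gamma\langle g^i_*,B^i\rangle-\epsilon\delta\|B^i\|^2\big].$$
Cocoercivity, strong convexity and Young's inequality bound this by
$$-\operatorname{avg}\Big[\gamma\mu\|y^i-w^*\|^2+\frac{\epsilon\delta}2\|B^i\|^2\Big]+\frac{2\alpha^2\gamma^2\zeta^2}{\epsilon\delta}.$$
Next, $\|A^i\|\le\|B^i\|+\|y^i-w^*\|/\alpha+\gamma\|g^i_*\|$ and $w=y^i-\alpha A^i$. Therefore
$$\Phi\le C\big(\operatorname{avg}[\|y^i-w^*\|^2+\|B^i\|^2]+\gamma^2\zeta^2\big).$$
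It follows that $\Phi_{t+1}\le(1-c\rho)\Phi_t+C\gamma^2\zeta^2/\delta$, with $c<1$. Iterating and using $\|w_t-w^*\|^2\le3\Phi_t$ proves the theorem. ∎

### D. Proof of Proposition 1

All clients have the same state, and $B=bA-\gamma\mu w$ with $b=\beta-\alpha\gamma\mu$. Under either hypothesis, $|b|>1$ on an interval of values $\mu\in(0,L]$.

For $n\ge1$, let $\pi_n=1-\gamma\mu(1+b+\dots+b^{n-1})$. Each $\pi_n$ is a nonzero polynomial in $\mu$, so we can choose $\mu$ in this interval with every $\pi_n\ne0$. Since $|\pi_n|/|b|^n$ has a positive limit, there is $c_0>0$ with $|\pi_n|\ge c_0|b|^n$ for all $n$.

Let $n_j$ be the number of rounds since coordinate $j$ was last sent, or since the start if it has not been sent. Then
$$B_j=-\gamma\mu\,w_j\,\frac{b^{n_j+1}-1}{b-1}.\tag{16}$$
Sending this coordinate multiplies $w_j$ by $\pi_{n_j+1}$ and resets $n_j$ to $0$. Each round therefore multiplies $\prod_j|w_j||b|^{n_j}$ by at least $|b|^dc_0^K=(|b|c_0^\delta)^d$. This factor exceeds $1$ for small $\delta$, so $\max_j|w_j||b|^{n_j}\to\infty$. By (16), $\|w_{t+1}-w_t\|_\infty=\|B_t\|_\infty\to\infty$. ∎
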